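# Hebbian dreaming beyond replica symmetry: the exact free energy for datasets of any size

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hebbian learning; dreaming Hopfield model; replica symmetry breaking; large deviations

**Abstract.** The Learning and Dreaming network builds its couplings from noisy examples and reorganizes them during a sleeping time. Agliari et al. (2024) computed its free energy assuming replica symmetry, a single retrieved archetype and a large dataset. We remove all three assumptions. For every load, temperature, sleeping time and number of examples, we prove that the free energy converges to an explicit variational formula. The pseudo-inverse rule below saturation is included. We also determine the free energy at prescribed Mattis overlaps. The description of the dataset by its entropy alone turns out to be correct up to $O(1/M)$, where $M$ is the number of examples per archetype. In contrast, replica symmetry fails at low temperature for every finite positive sleeping time, and the single-archetype ansatz can fail when $M=2$.

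## 1. Introduction

How much of the theory of a network that learns from few examples survives when its working assumptions are dropped? We ask this for the Learning and Dreaming (LaD) network of Agliari et al. (2024), which applies the dreaming kernel of Fachechi, Agliari, and Barra (2019) to class averages of noisy examples. Theorem 1 of Agliari et al. gives the free energy under three hypotheses: the order parameters self-average, only one archetype condenses, and the noise in the class averages is Gaussian ($M\gg1$). Replica symmetry breaking for kernels of this type had been studied non-rigorously by Dotsenko and Tirozzi (1991).

Two special cases have recently been solved. Without sleep and without noise, Ali et al. (2026) identified the free energy of the Hopfield model; see also Barra and Durante (2026) for the existence of the limit, and Camilli, Contucci, and Mingione (2026) for Gaussian patterns. With sleep and Gaussian patterns the couplings are orthogonally invariant, so the formula of OpenAI (2026a) applies. Neither result covers the LaD network. Its couplings are not orthogonally invariant, and after linearization its energy is still quadratic in the patterns.

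Here we solve the LaD network at all values of its parameters (Theorem 1). We also obtain a large deviation principle for the Mattis overlaps, which to our knowledge is new even without sleep. Corollaries 1 and 2 then test the three hypotheses.

The proof views the network as a perceptron in which the neurons are the constraints, with non-Gaussian data and an unbounded potential. Several ingredients come from earlier work.

- The separation of finitely many condensed patterns follows Ali et al. (2026) and Barra and Durante (2026). The reduction to one pattern by concavity in the squared field is also from Ali et al.
- The formula for the Gaussian spherical perceptron (Proposition 1) is due to OpenAI (2026b) for a deterministic potential. Chen and Mourrat (2026, Section 1.2) report an extension to random potentials, so we do not claim this proposition. We prove the version we need. The upper bound follows the contact argument of Mourrat (2021), as adapted by OpenAI. The lower bound combines the scheme of Aizenman, Sims, and Starr (2003) with a short slicing argument.
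- Large deviations for Mattis overlaps in Gaussian spin glasses were obtained by Chen and Issa (2026).

Section 2 defines the model, Section 3 states the results, and the appendices contain the proofs.

## 2. The network and its dataset

There are $N$ neurons and $K$ archetypes $\xi^\mu\in\{-1,1\}^N$ with independent Rademacher entries, and $K/N\to\alpha\in(0,\infty)$. The examples are $\eta_i^{\mu,a}=\xi_i^\mu\chi_i^{\mu,a}$ for $a\le M$, where the $\chi$'s are independent signs of mean $r\in(0,1]$. Let $\rho=(1-r^2)/(Mr^2)$ be the dataset entropy, let $\Gamma=r^2(1+\rho)$, and set

$$X_{i\mu}=\frac1{M\sqrt\Gamma}\sum_{a=1}^M\eta_i^{\mu,a}.\tag{1}$$

The large-dataset approximation replaces (1) by

$$X_{i\mu}=\xi_i^\mu\,\frac{1+\sqrt\rho\,\psi_{i\mu}}{\sqrt{1+\rho}}.\tag{2}$$

Throughout, $\psi$'s denote independent standard Gaussians. To treat both cases, we assume only that the pairs $(\xi_i^\mu,X_{i\mu})$ are i.i.d., with $\xi_i^\mu$ Rademacher and $X_{i\mu}$ centred, sub-Gaussian and of unit variance.

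**Definition 1.** For a sleeping time $t\in[0,\infty]$, put $\tau=t/(1+t)\in[0,1]$ and $A=(1-\tau)I+\tau X^\top X/N$. The Cost function is

$$\mathcal E(\sigma)=-\frac1{2N}\,\sigma^\top XA^{-1}X^\top\sigma,\qquad\sigma\in\{-1,1\}^N.$$

For $t<\infty$ and the law (1), this is the LaD model. For $t=\infty$ we assume $\alpha<1$ and read $A^{-1}$ as a pseudo-inverse, which gives the projection rule (Kanter & Sompolinsky, 1987).

Fix $d\ge0$ and let $m(\sigma)=(\xi^\mu\cdot\sigma/N)_{\mu\le d}$ be the first $d$ Mattis overlaps. For $\beta>0$ and $E\subset\mathbb R^d$, put

$$\mathcal Z_N(E)=\sum_{\sigma:\,m(\sigma)\in E}e^{-\beta\mathcal E(\sigma)},\qquad \mathcal Z_N=\mathcal Z_N(\mathbb R^d).$$

## 3. Analytical results

**Remark 1.** Gaussian integration gives a representation with real variables only:

$$e^{-\beta\mathcal E(\sigma)}=\sqrt{\det A}\,\Big(\frac{\beta N}{2\pi}\Big)^{K/2}\int_{\mathbb R^K}e^{H(\sigma,z)}dz,\tag{3}$$

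$$H(\sigma,z)=\beta\,\sigma\cdot Xz-\frac{\beta\tau}2|Xz|^2-\frac{\beta(1-\tau)N}2|z|^2.$$

Summing over a neuron $\sigma_i$ in an external field $b$ produces $\exp u_b((Xz)_i)$, where

$$u_b(y)=\log2\cosh(\beta y+b)-\beta\tau y^2/2.$$

**Definition 2.** A *path* $q$ is a step function equal to $q_l$ on $[\zeta_l,\zeta_{l+1})$ for $0\le l\le k$, where

$$0=\zeta_0<\dots<\zeta_{k+1}=1,\qquad 0=q_{-1}\le q_0\le\dots\le q_{k+1}=1.$$

Let $\mathcal Q$ be the set of paths with $q_k<1$ and $k\ge0$ arbitrary. Define

$$T_{\zeta,\Delta}f(y)=\zeta^{-1}\log\mathbb E\,e^{\zeta f(y+\sqrt\Delta\psi)},\qquad T_{0,\Delta}f(y)=\mathbb Ef(y+\sqrt\Delta\psi).$$

Starting from $f_{k+1}=f$, set $f_{l-1}=T_{\zeta_l,\,q_l-q_{l-1}}f_l$ and $V(q;f)=f_{-1}(0)$. With $D_l=\sum_{j>l}\zeta_j(q_j-q_{j-1})$ and $c_l=\zeta_l^{-1}-\zeta_{l+1}^{-1}$, the Crisanti–Sommers entropy is

$$S(q)=\frac12\Big[\frac{q_0}{D_0}+\frac{\log D_0}{\zeta_1}-\sum_{l=1}^kc_l\log D_l\Big].$$

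Let $(\xi_\mu,X_\mu)_{\mu\ge1}$ be i.i.d. copies of $(\xi_1^1,X_{11})$. For a finitely supported real sequence $w$, put $h_w=\sum_\mu w_\mu X_\mu$. For $\kappa>0$ and $\lambda\in\mathbb R^d$, define

$$\begin{aligned}\mathcal P(w,\kappa,\lambda,q)={}&\mathcal L-\frac{\beta(1-\tau)}2(|w|^2+\kappa^2)+\frac\alpha2\Big(1+\log\frac{\beta\kappa^2}\alpha\Big)\\&+\alpha S(q)+\mathbb E\,V\big(q;u_{\lambda\cdot\xi}(h_w+\kappa\,\cdot)\big).\end{aligned}$$

Here $\mathcal L=\frac\alpha2\int\log(1-\tau+\tau y)\,\mathrm{MP}_\alpha(dy)$, and $\mathrm{MP}_\alpha$ is the Marchenko–Pastur limit of the spectrum of $X^\top X/N$.

**Theorem 1.** *Let $\alpha,\beta>0$ and $t\in[0,\infty]$, with $\alpha<1$ if $t=\infty$.*

*(i) The free energy $N^{-1}\log\mathcal Z_N$ converges in $L^1$ to*

$$\mathcal A=\sup_{w,\;\kappa>0}\ \inf_{q\in\mathcal Q}\ \mathcal P(w,\kappa,0,q).\tag{4}$$

*(ii) Define*

$$\mathcal A(m)=\sup_{w,\;\kappa>0}\ \inf_{\lambda\in\mathbb R^d,\;q\in\mathcal Q}\{\mathcal P(w,\kappa,\lambda,q)-\lambda\cdot m\}.$$

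*For every closed $E$ and open $O$ in $\mathbb R^d$, in probability,*

$$\limsup_N\frac1N\log\mathcal Z_N(E)\le\sup_{m\in E}\mathcal A(m),\qquad\liminf_N\frac1N\log\mathcal Z_N(O)\ge\sup_{m\in O}\mathcal A(m).$$

**Proof.** See Appendices A–C. □

Here "$\limsup Y_N\le c$ in probability" means that $\mathbb P(Y_N\le c')\to1$ for all $c'>c$, and similarly for $\liminf$. Part (ii) says that the Mattis overlaps obey a large deviation principle under the Gibbs measure, with rate $\mathcal A-\mathcal A(m)$.

Write $\mathcal A^{M,r}$ and $\mathcal A^\rho$ for the free energies under (1) and (2).

**Corollary 1.** *There is $C=C(\alpha,\beta,t)$ such that, for all $M\ge1$ and $r\in(0,1]$,*

$$|\mathcal A^{M,r}-\mathcal A^\rho|\le\frac CM\,\frac\rho{1+\rho}.$$

*The same bound holds for $\mathcal A^{M,r}(m)-\mathcal A^\rho(m)$ whenever either term is finite. Moreover, for $\mathcal A^\rho$, including the noiseless case $\rho=0$, the supremum in (4) may be restricted to $w=(w_1,0,0,\dots)$.*

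**Proof.** See Appendix D. □

**Remark 2.** Replica symmetry corresponds to $k=0$. For $t>0$, put

$$v=\kappa^2q_0,\quad x=\beta\kappa^2(1-q_0),\quad D=1+\tau x,\quad Y=h_w+\sqrt v\,\psi,\quad W=\mathbb E(1-\tau|Y|)^2.$$

One Gaussian integral (identity (7) below) gives

$$\mathcal P(w,\kappa,0,q)=\beta\,\mathsf e(w,v,x)+\mathsf s(x)+\mathbb E\log\big(1+e^{-2\beta|Y|/D}\big),\tag{5}$$

where

$$\mathsf e=\frac1{2\tau}-\frac{1-\tau}2(|w|^2+v)+\frac{\alpha v}{2x}-\frac W{2\tau D},\qquad \mathsf s=\mathcal L-\frac12\Big[(1-\tau)x+\log D-\alpha-\alpha\log\frac x\alpha\Big].$$

To compare with Theorem 1 of Agliari et al. (2024), take the law (2) and a single archetype. Set $\bar D=D$, $\alpha\bar p=\beta v$ and $w_1=\sqrt{1+\rho}\,(1+t)\bar m_\eta/(\bar D+t)$. Eliminate $\bar Q,\bar q$ by their stationarity condition $1-\tau-\beta(\bar Q-\bar q)=\alpha/x$. Their expression then becomes (5), with two differences. It omits the constant $\mathcal L$, and its printed example-noise amplitude carries an extra factor $1/\bar D$.

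Let $\mathcal A_{\rm RS}\ge\mathcal A$ be (4) with the infimum restricted to $k=0$. Let $\mathcal A_1\le\mathcal A$ be (4) with the supremum restricted to a single archetype.

**Corollary 2.** *Let $0<t<\infty$.*

*(a) For every $\alpha>0$ and every dataset law, $\liminf_{\beta\to\infty}(\mathcal A_{\rm RS}-\mathcal A)/\beta>0$.*

*(b) Let $M=2$ and let $r<1$ be close enough to $1$. Then $\mathcal A>\mathcal A_1$ for all sufficiently small $\alpha$ and large $\beta$.*

**Proof.** See Appendix D. □

## 4. Conclusions

*On large datasets:* the entropy $\rho$ and a single archetype describe the free energy up to $O(1/M)$. The overlap, however, must in general be a path, since replica symmetry gives the wrong ground-state energy for every $0<t<\infty$.

*On small datasets:* mixtures of archetypes can strictly increase the free energy. This does not happen in the standard Hopfield model (Ali et al., 2026).

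These are equilibrium results. We have not located the boundary of the replica-symmetric region, nor the dataset size at which a given neural dynamics starts to retrieve.

## Appendix A. Cascades

Constants $C$ may change from line to line. We use two standard facts about the Ruelle cascade $(v_\gamma)_{\gamma\in\mathbb N^k}$ with parameters $\zeta_1,\dots,\zeta_k$ (Panchenko, 2013, Chapter 2; both are also set out in OpenAI, 2026b, Section 2). We write $\gamma|l$ for the ancestor of $\gamma$ at depth $l$, and $\gamma\wedge\gamma'$ for the depth of the last common ancestor.

**(F1)** Attach independent marks to the vertices, identically distributed at each depth. Let $Y_k(\gamma)$ be a function of the marks on the path to $\gamma$. Put $Y_{l-1}=\zeta_l^{-1}\log\mathbb E_le^{\zeta_lY_l}$, where $\mathbb E_l$ integrates the mark at depth $l$, and suppose $Y_0$ is finite. Given the root mark, $\log\sum_\gamma v_\gamma e^{Y_k(\gamma)}$ has mean $Y_0$ and variance at most $C(\zeta)$. Two leaves drawn with weights proportional to $v_\gamma e^{Y_k(\gamma)}$ satisfy $\gamma\wedge\gamma'\ge l$ with averaged probability $1-\zeta_l$.

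**(F2)** Let $(R_{ll'})$ be a weakly exchangeable positive semidefinite array with unit diagonal that satisfies the Ghirlanda–Guerra (GG) identities. Then $R_{12}\ge0$. If paths $q^j$ converge in $L^1$ to the quantile function $q^*$ of $R_{12}$, then the off-diagonal cascade arrays $(q^j_{\gamma^l\wedge\gamma^{l'}})$ converge in law to that of $R$.

By (F1),

$$V(q;f)=\mathbb E\log\langle e^{f(y)}\rangle_q,\qquad y=\sum_{l=0}^k\sqrt{q_l-q_{l-1}}\,\psi_{\gamma|l}+\sqrt{1-q_k}\,\psi,\tag{6}$$

where $\langle\cdot\rangle_q$ averages over $\gamma\sim(v_\gamma)$ and $\psi$. Under $\mathbb E\langle\cdot\rangle_q$, the variable $y$ is standard Gaussian.

**Lemma 1.** *(a) For $\varepsilon>0$, $\ V(q;-y^2/2\varepsilon)=\frac12\log\frac\varepsilon{1+\varepsilon}-S\big(\frac q{1+\varepsilon}\big)$.*

*(b) With $D=1+\beta\tau\kappa^2D_0$,*

$$V(q;u_b(h+\kappa\,\cdot))=c-\frac{\beta\tau h^2}{2D}+\Phi\Big(\frac{\beta h}D+b\Big).$$

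*Here $c$ and $\Phi$ do not depend on $(h,b)$, and $\Phi$ is obtained from $\log2\cosh$ by finitely many operators $T$. Also $|\Phi'|\le1$, $0\le\Phi''\le1$, $|\Phi'''|\le1$ and $|\Phi''''|\le2$.*

**Proof.** If $a$ and $a'=a+\zeta\Delta$ have the same sign, completing the square gives

$$T_{\zeta,\Delta}\Big[-\frac{y^2}{2a}+f\Big(\frac ya\Big)\Big]=-\frac{y^2}{2a'}-\frac1{2\zeta}\log\frac{a'}a+\big(T_{\zeta,\Delta/(aa')}f\big)\Big(\frac y{a'}\Big).\tag{7}$$

The case $\zeta=0$ is understood as a limit. Iterate from $a=\varepsilon$ for (a), and from $a=1/(\beta\tau)$ for (b); the formula in (b) is immediate if $\tau=0$. By (F1), $\Phi(x)=\mathbb E\log(W_+e^x+W_-e^{-x})$ for some random $W_\pm>0$. Hence $\Phi$ inherits the derivative bounds of $\log\cosh$. □

**Lemma 2.** *If $f,f',f''$ are continuous and bounded by $\Lambda$, then*

$$V(q';f)-V(q;f)\le\frac{\Lambda^2}2\max_{s\in[0,1]}\int_s^1(q-q').$$

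**Proof.** Refine the partitions so that both paths have the same $\zeta$. Consider the chain $y_{-1}=0$, $y_l=y_{l-1}+\sqrt{q_l-q_{l-1}}\,\psi_l$, with step $l$ reweighted by $e^{\zeta_l(f_l(y_l)-f_{l-1}(y_{l-1}))}$. Denote its expectation by $\tilde{\mathbb E}$. Differentiating the recursion shows that $f_l'(y_l)$ is a martingale. So $p_l=\tilde{\mathbb E}f_l'^2$ is nondecreasing and lies in $[0,\Lambda^2]$.

The derivative of $V$ in the increment $q_l-q_{l-1}$ equals both $\frac12\tilde{\mathbb E}(f_l''+\zeta_lf_l'^2)$ and $\frac12\tilde{\mathbb E}(f_{l-1}''+\zeta_lf_{l-1}'^2)$. Hence $\partial_{q_l}V=-\frac12(\zeta_{l+1}-\zeta_l)p_l$. Along the segment from $q$ to $q'$, the derivative is therefore $\frac12\sum_l(p_l-p_{l-1})\int_{\zeta_l}^1(q-q')$, with $p_{-1}=0$. □

**Lemma 3.** *Let $\langle\cdot\rangle_n$ be random probability measures on the unit sphere of $\mathbb R^n$ whose overlap arrays $R_{ll'}=z^l\cdot z^{l'}$ converge in law to an array as in (F2). Let $f$ be continuous with $-C(1+y^2)\le f\le C$, and let $g$ be an independent standard Gaussian vector. Then*

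$$J_n(f):=\mathbb E\log\langle e^{f(g\cdot z)}\rangle_n\longrightarrow\lim_jV(q^j;f).$$

**Proof.** The variables $\langle e^{f(g\cdot z)}\rangle_n$ and $\langle e^{f(y)}\rangle_{q^j}$ are uniformly bounded. Their $p$th moments are expectations of the same continuous function of the overlaps of $p$ replicas. By (F2) they have the same limit in law. Their logarithms are bounded in $L^2$ by Jensen's inequality, so the expected logarithms have the same limit. □

## Appendix B. The Gaussian perceptron with random potentials

On a unit sphere, $dz$ denotes the uniform probability measure.

**Proposition 1.** *Let $\varphi,\varphi_1,\varphi_2,\dots$ be i.i.d. random functions that, together with their first three derivatives, are bounded by a constant $\Lambda$. Let $g_i$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of the $\varphi_i$. If $N/n\to a\in(0,\infty)$, then, with $\bar V(q)=\mathbb EV(q;\varphi)$,*

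$$\frac1n\mathbb E\log\int_{S^{n-1}}e^{\sum_{i\le N}\varphi_i(g_i\cdot z)}dz\longrightarrow P_*:=\inf_{q\in\mathcal Q}\{a\bar V(q)+S(q)\}.$$

**Proof.** *Step 1: enrichment.* Fix $q\in\mathcal Q$ and its cascade. Take, all independently, centred Gaussian fields $G_p$ with covariance $(z\cdot z')^p$, standard Gaussian vectors $g_{\gamma|l}$, and a Poisson variable $\pi$ of mean $sn$. For $y\in[0,\infty)^{k+1}$ and $x\in[0,3]^{\mathbb N}$, set

$$F(s,y,x)=\frac1n\mathbb E\log\sum_\gamma v_\gamma\int\exp\Big(\sum_{i\le\pi}\varphi_i(g_i\cdot z)+\sum_{l=0}^k\sqrt{ny_l}\,g_{\gamma|l}\cdot z+n^{2/5}\sum_{p\ge1}2^{-p}x_pG_p(z)\Big)dz.$$

Uniformly in $x$, $F(a,0,x)$ differs by $o(1)$ from the quantity in the proposition. Poisson differentiation and Gaussian integration by parts give

$$\partial_sF=J_n(\varphi),\qquad\partial_{y_l}F=\tfrac12\big(1-\mathbb E\langle R_{12}1_{\gamma^1\wedge\gamma^2\ge l}\rangle\big),\qquad|\partial_{x_p}F|\le6\cdot4^{-p}n^{-1/5}.\tag{8}$$

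Here $J_n(\varphi)$ includes the average over $\varphi$. For bounded $(s,y)$, the log-partition function has variance at most $Cn$. This follows from (F1) and the Poisson and Gaussian Poincaré inequalities for the root data.

Put $\delta=n^{-1/4}$ and $\Theta_p=F(x+\delta e_p)+F(x-\delta e_p)-2F(x)\ge0$. Call a point *regular* if $x\in[1,2]^{\mathbb N}$ and $\sum_p\Theta_p\le\delta^2$. We claim that along regular points with bounded $(s,y)$, every limiting overlap array satisfies GG.

To see this, let $U=\delta n^{2/5}2^{-p}G_p$, $L_\pm=\log\langle e^{\pm U}\rangle$ and $c=\mathbb EL_+$. Then $\mathbb EL_-+c=n\Theta_p\le\sqrt n$. Jensen's inequality and the variance bound give

$$\mathbb E\langle|U-c|\rangle\le\log2+\mathbb E|L_+-c|+\mathbb E|L_-+c|\le C\sqrt n.$$

Thus $\mathbb E\langle|G_p-\mathbb E\langle G_p\rangle|\rangle=O(n^{7/20})=o(n^{2/5})$. For a bounded function $f$ of the overlaps of $j$ replicas,

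$$\mathbb E\langle fG_p(z^1)\rangle=n^{2/5}2^{-p}x_p\,\mathbb E\Big\langle f\Big(\sum_{l\le j}R_{1l}^p-jR_{1,j+1}^p\Big)\Big\rangle.$$

Comparing this with $\mathbb E\langle f\rangle\,\mathbb E\langle G_p\rangle$ gives GG.

*Step 2: the initial bound.* Let $\ell(y)=\frac12\sum_ly_l\big(1-\int_{\zeta_l}^1q\big)$. We claim that, uniformly in $x$ and $y$,

$$F(0,y,x)\le S(q)+\ell(y)+o(1)(1+|y|).\tag{9}$$

For $b\ge1$ we have $\mathbb Ee^{h\cdot g-(b-1)|g|^2/2}=b^{-n/2}e^{|h|^2/2b}$. Spherical averages of $e^{h\cdot g}$ increase with the radius. Restricting to $n\le|g|^2\le n+1$ therefore gives

$$\int e^{\sqrt n\,h\cdot z}dz\le C\sqrt n\,e^{(b-1)(n+1)/2}\,b^{-n/2}e^{|h|^2/2b}.$$

Take $b=b_k$, where $b_0=1/D_0\ge1$ and $b_l=b_{l-1}+\zeta_ly_l$. By (F1) and (7), up to the error allowed in (9),

$$2F(0,y,x)\le b_k-1+\frac{y_0}{b_0}-\frac{\log b_0}{\zeta_1}+\sum_{l=1}^kc_l\log b_l.$$

Now use $\log b_l\le b_lD_l-1-\log D_l$. The resulting affine function of $y$ is $2S(q)+2\ell(y)$, because summation by parts gives

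$$\zeta_j\Big(1+\sum_{l=j}^kc_lD_l\Big)=D_j+\zeta_jq_j=1-\int_{\zeta_j}^1q\quad(j\ge1),\qquad D_0=1-\int_0^1q.$$

*Step 3: the upper bound.* Fix $\varepsilon>0$. On $[0,a]\times[0,\infty)^{k+1}\times[1,2]^{\mathbb N}$, maximize

$$\Psi=F-s\big(\bar V(q)+(\Lambda^2+1)\varepsilon\big)-\ell(y)-\varepsilon\sum_ly_l-\sum_p4^{-p}(x_p-\tfrac32)^2.$$

By (9) and $|\partial_sF|\le\Lambda$, for large $n$ a maximizer exists and its $y$ stays bounded. By (8), it has $|x_p-\frac32|\le3n^{-1/5}$. Maximality then gives $\Theta_p\le2\cdot4^{-p}\delta^2$, so the maximizer is regular.

Suppose that it has $s>0$ along a subsequence. Pass to a further subsequence on which the overlaps converge, with quantile function $q^*$. From $\partial_{y_l}\Psi\le0$,

$$\mathbb E\langle R_{12}1_{\gamma^1\wedge\gamma^2\ge l}\rangle\ge\int_{\zeta_l}^1q-2\varepsilon.$$

The event in the indicator has probability $1-\zeta_l$, so the left side is at most $\int_{\zeta_l}^1q^*+o(1)$. The function $u\mapsto\int_u^1(q-q^*)$ is convex on each $[\zeta_l,\zeta_{l+1}]$, hence at most $2\varepsilon$ everywhere. Lemmas 2 and 3 give $\lim\partial_sF\le\bar V(q)+\Lambda^2\varepsilon$. This contradicts $\partial_s\Psi\ge0$.

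So $s=0$ for large $n$, and $\max\Psi\le S(q)+o(1)$ by (9). Evaluate $\Psi$ at $s=a$, $y=0$, $x\equiv\frac32$, and let $\varepsilon\downarrow0$. The limit superior is then at most $a\bar V(q)+S(q)$.

*Step 4: the lower bound.* Take $y=0$, so that the cascade drops out. Write $U_n(\theta)=nF(\theta/n,0,x)$, and let $J_n$ refer to $\theta=an$. Poisson laws with means $an$ and $an+O(1)$ are $o(1)$ apart in total variation. Hence (8) gives

$$U_n(an+a)-U_n(an)=aJ_n(\varphi)+o(1).\tag{10}$$

To remove a coordinate, we add one pattern $g$ with potential $f_\varepsilon(y)=-y^2/2\varepsilon$. This changes $U_n(an)$ by $J_n(f_\varepsilon)$. By rotational invariance we may take $g=|g|e_n$.

Write $z=(\sqrt{1-c^2}\,z',c)$. Let $\mu_n$ be the law of $c$ under $dz$, and let $Z(c)$ be the partition function of the slice at height $c$, with its uniform probability measure. On this slice the overlap is $(1-c^2)R'+c^2$, which is within $2c^2$ of the overlap $R'$ of the $z'$ variables. Gaussian interpolation of the pattern fields and of the $G_p$ therefore gives

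$$\mathbb E\log Z(c)\ge U_{n-1}(an)-Cnc^2-Cn^{-1/5}.$$

Apply Jensen's inequality with the probability measure $\nu(dc)\propto e^{f_\varepsilon(|g|c)}\mu_n(dc)$:

$$U_n(an)+J_n(f_\varepsilon)\ge U_{n-1}(an)+\mathbb E\log\!\int e^{f_\varepsilon(|g|c)}d\mu_n-C\,\mathbb E\!\int nc^2d\nu-o(1).$$

Under $\mu_n$, $\sqrt n\,c$ is asymptotically standard Gaussian, and $|g|^2/n\to1$. The two expectations thus tend to $\frac12\log\frac\varepsilon{1+\varepsilon}$ and $\frac\varepsilon{1+\varepsilon}$. Uniform integrability holds because the logarithm lies in $[-|g|^2/(2\varepsilon n),0]$ and $\int nc^2d\nu\le1$. Adding (10), we obtain, uniformly in $x$,

$$U_n(an+a)-U_{n-1}(an)\ge aJ_n(\varphi)-J_n(f_\varepsilon)+\tfrac12\log\tfrac\varepsilon{1+\varepsilon}-C\varepsilon-o(1).\tag{11}$$

Along regular points, Lemmas 3 and 1(a) show that every subsequential limit of the right side has the form

$$\lim_j\{a\bar V(q^j)+S(q^j/(1+\varepsilon))\}-C\varepsilon.$$

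By Lemma 2 this is at least $P_*-C\varepsilon$.

Finally, take the $x_p$ independent and uniform on $[1,2]$. Integrating the second difference and using (8) gives $\mathbb E_x\Theta_p\le C4^{-p}\delta^2n^{-1/5}$. So $x$ is regular with probability tending to one. The right side of (11) is bounded. Average (11) over $x$, sum over the dimension, divide by $n$, and let $\varepsilon\downarrow0$. □

## Appendix C. Proof of Theorem 1

We assume $\tau>0$ until the last paragraph. For $j\ge d$, $w\in\mathbb R^j$ and $n=K-j$, put $b_i=\sum_{\mu\le d}\lambda_\mu\xi_i^\mu$ and

$$Y_N(w,\kappa,\lambda;\varepsilon)=\int_{z\in S^{n-1},\ \kappa\|z\|_\infty\le\varepsilon}\exp\sum_{i\le N}u_{b_i}\big((X(w,\kappa z))_i\big)\,dz,$$

$$P(w,\kappa,\lambda)=\inf_{q\in\mathcal Q}\big\{\alpha S(q)+\mathbb EV(q;u_{\lambda\cdot\xi}(h_w+\kappa\,\cdot))\big\}.$$

**Lemma 4.** *Fix $B>0$. There is a function $\omega$, independent of $j$ and $\lambda$, with $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$, such that for all fixed $j,\lambda$ and $|w|,\kappa\le B$:*

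*(a) $\mathbb P\big(N^{-1}\log Y_N(w,\kappa,\lambda;\varepsilon)>P+\omega(\varepsilon)\big)$ is exponentially small in $N$;*

*(b) $N^{-1}\log Y_N(w,\kappa,\lambda;N^{-1/4})\to P$ in probability.*

**Proof.** *Truncation.* Write $u_b=\log2\cosh b+U$, where

$$U(y)=\log(\cosh\beta y+\tanh b\,\sinh\beta y)-\beta\tau y^2/2.$$

The first term is $\beta$-Lipschitz and vanishes at $0$, for every $b$. So $U^L=\max(U,-L)$ is bounded and Lipschitz uniformly in $b$, and

$$0\le\Delta:=U^L-U\le U^2/L\le C(y^2+y^4)/L.$$

The function $\Delta$ vanishes except where $U^L$ takes its minimum value. Hence, for any probability measure $\langle\cdot\rangle_0$,

$$\frac{\langle\Delta e^{U^L}\rangle_0}{\langle e^{U^L}\rangle_0}\le\langle\Delta\rangle_0.\tag{12}$$

By Jensen's inequality, truncation increases $\log Y_N$ by at most $\sum_i\langle\Delta_i\rangle$, computed in the truncated model. Apply (12) to the truncated Gibbs measure without row $i$, which is independent of that row. Linear forms in the row with bounded coefficient norm have bounded fourth moments. So the expected increase is at most $CN/L$. Likewise, (6) and (12) show that $\mathbb EV$ increases by at most $C/L$, uniformly in $q$.

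Now mollify $U^L$ with uniform error $1/L$. The resulting potentials and their first three derivatives are bounded by some $C_L$, uniformly in $b$.

*Gaussian replacement.* Let $X'$ consist of the last $n$ columns of $X$. Interpolate by $\sqrt sX'+\sqrt{1-s}\,G$, with $G$ an independent standard Gaussian matrix. The third derivative of the log-partition function in entry $(i,\mu)$ is bounded by $C_L\langle|\kappa z_\mu|^3\rangle$.

Since the potentials are bounded, this is at most $C_L'\langle|\kappa z_\mu|^3\rangle_{(i)}$. Here $\langle\cdot\rangle_{(i)}$ omits row $i$, so it depends neither on $\mu$ nor on the entries of that row. For a centred variable of unit variance,

$$|\mathbb EXf(X)-\mathbb Ef'(X)|\le\tfrac32\mathbb E|X|^3\,\|f''\|_\infty.$$

As $\sum_\mu|\kappa z_\mu|^3\le B^2\varepsilon$, the interpolation changes the expected log-partition function by at most $C_LN\varepsilon$.

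*Conclusion.* In the Gaussian model on the whole sphere, the averaged Gibbs measure is uniform. So the Gibbs mass of $\{\kappa\|z\|_\infty\le\varepsilon\}$ tends to one in probability when $\varepsilon\ge N^{-1/4}$. This mass is also at least $e^{-C_LN}$. Removing the restriction therefore costs $o(N)$ in expectation.

The first $j$ columns enter only through i.i.d. potentials independent of $G$. Proposition 1 applies with $a=1/\alpha$. The mean free energy of the mollified model with data $X$ is thus within $C/L+C_L\varepsilon+o(1)$ of $P$. It concentrates exponentially, by the bounded-differences inequality over rows.

Since $Y_N$ is at most $e^{N/L}$ times its mollified version, (a) holds with $\omega(\varepsilon)=2\inf_L(C/L+C_L\varepsilon)$. For (b), also use the $L^1$ bound on the truncation error and let $L\to\infty$. □

**Preliminaries.** By the Bai–Yin theorem (Bai & Silverstein, 2010), with probability tending to one, $\|X\|\le C\sqrt N$ and $\|A^{-1}\|\le C$. We work on this event. There $H(\sigma,\cdot)$ is $CN$-Lipschitz on bounded sets.

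The Gaussian law in (3) has mean $A^{-1}X^\top\sigma/N$ and covariance $(\beta NA)^{-1}$. For every $\sigma$ it therefore gives mass at least $1/2$ to a ball $|z|\le B$. The radius $B$ depends only on $(\alpha,\beta,t)$ and stays bounded as $t\downarrow0$.

The Marchenko–Pastur theorem and Stirling's formula give, for fixed $j$ and $\kappa$,

$$\frac1N\log\Big[\sqrt{\det A}\,\Big(\frac{\beta N}{2\pi}\Big)^{K/2}|S^{n-1}|\,\kappa^n\Big]\to\mathcal L+\frac\alpha2\Big(1+\log\frac{\beta\kappa^2}\alpha\Big)\tag{13}$$

in probability, where $|S^{n-1}|$ is the surface area.

**Upper bound.** Let $\mathcal A_B(m)$ be $\mathcal A(m)$ with the supremum restricted to $|w|,\kappa\le B$. Fix $m$, a real number $a>\mathcal A_B(m)$, and $\varepsilon>0$ with $B/\varepsilon\in\mathbb N$. Put $j=d+B^2/\varepsilon^2$.

If $|z|\le B$, there is a set $I\supset\{1,\dots,d\}$ of size $j$ outside which $|z_\mu|\le\varepsilon$. Round $z_I$ to a point $w$ of a finite $\varepsilon$-net of the ball of radius $B$. Round $|z_{I^c}|$ upwards to $\kappa\in\{\varepsilon,2\varepsilon,\dots,B\}$, keeping the direction. This changes $H$ by at most $CN\varepsilon$, and the coordinates outside $I$ stay below $2\varepsilon$ in modulus.

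For each of the finitely many pairs $(w,\kappa)$, choose $\lambda$ with $\inf_q\mathcal P(w,\kappa,\lambda,q)-\lambda\cdot m<a$. Bound the indicator of $|m(\sigma)-m|\le\delta$ by $\exp N(\lambda\cdot(m(\sigma)-m)+|\lambda|\delta)$. Summing over $\sigma$ and integrating over the direction produces a copy of $Y_N(w,\kappa,\lambda;2\varepsilon)$.

There are at most $K^j$ sets $I$, so the bound of Lemma 4(a) holds for all of them at once, with probability tending to one. With (3) and (13),

$$\frac1N\log\mathcal Z_N(\{m':|m'-m|\le\delta\})\le a+C\varepsilon+\omega(2\varepsilon)+\delta\max|\lambda|+o(1).\tag{14}$$

Choose $\varepsilon$ small, and then $\delta$. Covering $E\cap[-1,1]^d$ by finitely many such balls proves the upper bound in (ii).

**Lower bound.** Fix $w$ and $\kappa$. As a function of $\lambda$, $Y_N(w,\kappa,\lambda;N^{-1/4})$ is the Laplace transform at $N\lambda$ of a finite measure $\nu_N$ on the values of $m(\sigma)$. By Lemma 4(b), $P(w,\kappa,\cdot)$ is convex. By Lemma 1(b), $P(w,\kappa,\lambda)-|\lambda|^2/2$ is an infimum of concave functions, hence concave. So $P$ is differentiable in $\lambda$.

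The functions $N^{-1}\log Y_N$ are uniformly Lipschitz in $\lambda$. Every subsequence therefore has a further subsequence along which they converge almost surely for all $\lambda$. The Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6) then gives, in probability,

$$\liminf_N\frac1N\log\nu_N(O)\ge\sup_{m\in O}\inf_\lambda\{P(w,\kappa,\lambda)-\lambda\cdot m\}.$$

In (3), restrict the first $j$ coordinates to lie within $\varepsilon$ of $w$, and the norm of the others to $[\kappa,\kappa+\varepsilon]$. Use the Lipschitz bound and (13), let $\varepsilon\downarrow0$, and optimize over $(w,\kappa)$. This proves the lower bound in (ii). Comparison with (14) also yields

$$\mathcal A(m)=\mathcal A_B(m).\tag{15}$$

The case $d=0$ gives (i) in probability. Convergence in $L^1$ follows from $0\le-\mathcal E\le N/(2\tau)$.

**The case $t=0$.** On $\{\|X\|\le C\sqrt N\}$, changing $\tau$ from $0$ to a small positive value changes $\mathcal E$ by $O(N\tau)$, uniformly in $\sigma$.

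By (6) and Jensen's inequality, the same change lowers $\mathbb EV$ by at most $\frac{\beta\tau}2\mathbb E\langle(h_w+\kappa y)^2\rangle'$. Here $\langle\cdot\rangle'$ is $\langle\cdot\rangle_q$ tilted by the potential at $\tau=0$. That potential is $\beta\kappa$-Lipschitz in $y$, so

$$\tfrac14\langle y^2\rangle'\le\log\langle e^{y^2/4}\rangle'\le\log\langle e^{y^2/4+\beta\kappa|y|}\rangle_q+\beta\kappa\langle|y|\rangle_q.$$

The right side has bounded expectation. Thus $\mathcal P$ converges as $\tau\downarrow0$, uniformly in $\lambda$, $q$ and bounded $(w,\kappa)$. Since (15) holds for every larger $B$ as well, both (ii) and (15) pass to $\tau=0$. Uniform integrability follows from the moment bounds on $\|X\|/\sqrt N$. □

## Appendix D. Proofs of the corollaries

**Proof of Corollary 1.** By (15) we may assume $|w|\le B$. Both laws give $\mathbb Eh_w^2=|w|^2$. By Lemma 1(b), it remains to compare $\mathbb E\Phi(\beta h_w/D+\lambda\cdot\xi)$.

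Under (1), $X_\mu=\xi_\mu(1+\sum_a\epsilon_{\mu a})/\sqrt{1+\rho}$, where the $\epsilon=(\chi-r)/(Mr)$ are independent and centred, with

$$\mathbb E\epsilon^2=\frac\rho M,\qquad\mathbb E\epsilon^3=-\frac{2\rho}{M^2},\qquad\mathbb E\epsilon^4=\frac{\rho^2}{M^2}+\frac{4\rho}{M^3}.$$

Condition on $\xi$ and replace the $\epsilon_{\mu a}$ one at a time by Gaussians of the same variance. This produces the law (2). Taylor's formula and the derivative bounds on $\Phi$ give a total error of at most

$$\frac{(\beta B)^3+(\beta B)^4}{3M}\,\frac\rho{1+\rho},$$

uniformly in $q,\kappa,\lambda$. This proves both estimates.

For the last assertion we use the GHS inequality of Ellis, Monroe, and Newman (1976). It states that if $U$ is even, $C^1$ and of superlinear growth, with $U'$ convex on $[0,\infty)$, then the mean of the law proportional to $e^{hy-U(y)}dy$ is concave in $h\ge0$.

Suppose $f$ is even, smooth and Lipschitz, with $f'$ concave on $[0,\infty)$. Then $x+\zeta\Delta(T_{\zeta,\Delta}f)'(x)$ is such a mean, for $U=y^2/2\Delta-\zeta f$ and $h=x/\Delta$. Hence $T_{\zeta,\Delta}f$ has the same properties as $f$, also in the limit $\zeta=0$.

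Starting from $\log2\cosh$, every Gaussian smoothing $\tilde\Phi$ of $\Phi$ therefore has $\tilde\Phi'(x)/x$ nonincreasing on $(0,\infty)$. That is, $\tilde\Phi$ is concave in $x^2$. Under (2), $h_w$ has the law of $(w\cdot\xi+\sqrt\rho\,|w|\psi)/\sqrt{1+\rho}$. By Jensen's inequality, replacing $w$ with $(|w|,0,\dots)$ cannot decrease $\mathcal P(w,\kappa,0,q)$. □

**Proof of Corollary 2.** Part (a) is a rigorous form of the classical negative-entropy argument (see Amit, Gutfreund, & Sompolinsky, 1987). We use the notation of Remark 2.

The function $\mathsf s$ tends to $-\infty$ at $0$ and at $\infty$. Its unique critical point $x_0$ solves

$$\frac\alpha x=1-\tau+\frac\tau{1+\tau x}.\tag{16}$$

Moreover $\mathsf s(x_0)=0$. To check this, treat $a=1-\tau$ as an independent variable. The Marchenko–Pastur equation gives $x_0=\alpha\int(a+\tau y)^{-1}\mathrm{MP}_\alpha(dy)$. So $\mathsf s(x_0)$ has zero derivative in $a$, and it tends to $0$ as $a\to\infty$. Hence $\mathsf s\le0$, with equality only at $x_0$.

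Next,

$$\mathsf e_*(w,v):=\inf_{x>0}\mathsf e=\frac1{2\tau}-\frac{1-\tau}2(|w|^2+v)-\frac{(\sqrt W-\tau\sqrt{\alpha v})_+^2}{2\tau}.$$

The minimizer is $x(v)=\sqrt{\alpha v}/(\sqrt W-\tau\sqrt{\alpha v})$ when this number is positive and finite. Put $\mathsf e_{\rm RS}=\sup\mathsf e_*$.

*Step 1: $\liminf_{\beta\to\infty}\mathcal A_{\rm RS}/\beta\ge\mathsf e_{\rm RS}$.* Fix $w$ and $\kappa$. In (5), $v=\kappa^2-x/\beta$ with $0<x\le\beta\kappa^2$. Replacing $v$ by $\kappa^2$ changes $W/D$ by at most $C\sqrt{x/\beta}/D\le C\beta^{-1/2}$. Also $|\log x|\le1/x+\log(1+\beta\kappa^2)$. So, uniformly in $x$,

$$\mathcal P/\beta\ge\mathsf e(w,\kappa^2,x)-\frac C{\beta x}-o(1).$$

The middle term amounts to lowering $\alpha$ in $\mathsf e$ by $O(1/\beta)$. The claim follows from the continuity of $\mathsf e_*$ in $\alpha$ and $v$.

*Step 2: an upper bound.* By Lemma 1(b), $\mathcal P$ is continuous in $w$ uniformly in $q$. After an arbitrarily small rescaling of $w$, we may therefore assume $W>0$ at $v=0$.

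Let $(0,v_w)$ be the maximal interval on which $\sqrt W>\tau\sqrt{\alpha v}$. On it, $v+x(v)/\beta$ is continuous and takes every value $\kappa^2>0$. By (5),

$$\mathcal A_{\rm RS}\le\sup_{w,\ 0<v<v_w}\{\beta\,\mathsf e_*(w,v)+\mathsf s(x(v))+\mathsf r\},\qquad \mathsf r=\min\Big(\log2,\frac D{\beta\sqrt v}\Big).\tag{17}$$

The bound on the last term of (5) uses that the density of $Y$ is at most $(2\pi v)^{-1/2}$.

*Step 3: $\mathcal A_{\rm RS}(\beta_0)<\beta_0\mathsf e_{\rm RS}$ for some $\beta_0$.* Suppose not. Then near-maximizers in (17), as $\beta\to\infty$, satisfy $\mathsf e_*\to\mathsf e_{\rm RS}$ and $\liminf(\mathsf s+\mathsf r)\ge0$. Since $\tau<1$, both $|w|$ and $v$ stay bounded. Also $x$ stays in a compact subset of $(0,\infty)$.

Along a subsequence, $v$ and $x$ converge, and $h_w$ converges in law and with second moments to some $h$. Extend $\mathsf e$ and $\mathsf e_*$ to $h$ by reading $|w|^2$ as $\mathbb Eh^2$. In the limit, $D\sqrt{\alpha v}=x\sqrt W$. Moreover $(c,v')\mapsto\mathsf e_*(ch,v')$ is maximal at $(1,v)$.

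If $v=0$, then $W=0$, so $|h|=1/\tau$ almost surely. But then, for $c>0$,

$$\mathsf e_*(ch,0)=\frac1{2\tau}-\frac{(1-\tau)c^2}{2\tau^2}-\frac{(1-c)^2}{2\tau},$$

which is not maximal at $c=1$.

If $v>0$, then $\mathsf r\to0$, so $\mathsf s(x)=0$ and (16) holds. It follows that

$$\partial_v\mathsf e_*=\frac12\Big(\frac\alpha x-1+\tau-\frac\tau D\Big)+\frac1D\,\partial_v\mathbb E|h+\sqrt v\psi|>0,$$

because the last derivative is the density of $h+\sqrt v\psi$ at zero. Both cases contradict maximality.

Since $\beta^{-1}\log\mathcal Z_N$ is nonincreasing, for $\beta\ge\beta_0$ we get

$$\mathcal A(\beta)/\beta\le\mathcal A_{\rm RS}(\beta_0)/\beta_0<\mathsf e_{\rm RS}.$$

Together with Step 1, this proves (a).

*Step 4: part (b).* Let $\mu_1$ and $\mu_2$ be the maxima of $\mathbb E|aX_1+b\psi|$ and $\mathbb E|aX_1+bX_2|$ over $a,b\ge0$ with $a^2+b^2=1$.

We have $-\beta\mathcal E(\sigma)=\max_zH(\sigma,z)$. Taking $z$ supported on two coordinates and $\sigma=\operatorname{sign}(Xz)$ gives $\mathcal A\ge\beta\mu_2^2/2$.

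The bound (17) holds for $\mathcal A_1$ with $w$ restricted to one coordinate. For $v<v_w$,

$$\mathsf e_*\le\mathbb E|Y|-\tfrac12(|w|^2+v)+\sqrt{\alpha vW},\qquad\sqrt W\le1+\sqrt{|w|^2+v}.$$

Hence $\mathcal A_1\le\log2+\beta(\mu_1^2/2+C\sqrt\alpha)$ for small $\alpha$. It remains to show that $\mu_1<\mu_2$.

For $M=2$, $X_1$ vanishes with probability $\epsilon=(1-r^2)/2$. Otherwise it equals $\pm p^{-1/2}$, where $p=1-\epsilon$. For $a\ge b$ we have $\mathbb E|aX_1+bX_2|=\sqrt p\,(a+\epsilon b)$, so

$$\mu_2\ge\sqrt{p(1+\epsilon^2)}=\sqrt p+\epsilon^2/2+o(\epsilon^2).$$

As $\epsilon\to0$, the maximizing $b$ in $\mu_1$ tends to $0$, because $\mathbb E|a\xi_1+b\psi|<1$ for $b>0$. For small $b$,

$$\mathbb E|aX_1+b\psi|=\sqrt p\,(1-b^2/2)+\epsilon b\sqrt{2/\pi}+O(b^4).$$

Thus $\mu_1\le\sqrt p+\epsilon^2/\pi+o(\epsilon^2)$, which is less than $\mu_2$ for small $\epsilon>0$. □
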